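\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Sharp Majorant Conditions for the Regularity of Solutions to
Higher-Order Integral Functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\emph{We consider coercive one-dimensional variational problems of
order $m$ in which $|\partial\LL/\partial x^{(m)}|$ grows at least linearly,
and ask how integrable a local majorant of $\partial\LL/\partial x^{(m-k)}$
must be to force a minimizer to have a bounded derivative of order $m$. In
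general, the optimal rearrangement invariant condition is $L^1$. If
$\partial\LL/\partial x^{(m)}$ is also Lipschitz in $x^{(m)}$, it is the
Lorentz space $L^{1/k,\,1/(2k-1)}$. For every nonincreasing function outside
the respective space we construct a smooth, uniformly convex counterexample.
For second-order problems in the plane, the indices of the spaces $L^1$ and
$L^{1/2,1/3}$ cannot be improved even for autonomous Lagrangians.}
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Introduction}

Given a Lagrangian $\LL(t,x^0,\ldots,x^m)$ of class $C^1$ on
$[a,b]\times\R^{(m+1)n}$, consider the problem
\begin{equation}
\label{Pm}
J[x]=\int_a^b\LL\left(t,x(t),\dot x(t),\ldots,x^{(m)}(t)\right)dt
\longrightarrow\min \tag{$P_m$}
\end{equation}
among the functions $x\in W_m^1$ with prescribed values of
$x,\ldots,x^{(m-1)}$ at $a$ and $b$. Here $W_m^q$ is the Sobolev space of
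functions $x:[a,b]\to\R^n$ with $x^{(m)}\in L^q$.

Convexity and coercivity in the last variable give a minimizer in $W_m^1$,
while the usual derivation of the Euler-Lagrange equation needs a minimizer
in $W_m^\infty$. Ball and Mizel \cite{BM} showed, for $m=1$, that smoothness
and strict convexity of $\LL$ do not close this gap. For $m>1$ autonomy does
not close it either: see Sarychev \cite{Sar} and Ferriero \cite{Fer05}.
Clarke and Vinter \cite{CV} proved that $x^{(m)}$ is locally bounded outside
a closed null set, and that this set is empty under integrability hypotheses
on the derivatives of $\LL$ along the minimizer. Gavriel and Vinter
\cite{GV} reduced these hypotheses for autonomous second-order problems.
Sarychev and Torres \cite{SarT} obtained regularity from growth conditions
on the derivatives of $\LL$.

Sidi Ammi and Torres \cite{ST} state that the minimizers of an autonomous
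second-order problem belong to $W_2^\infty$ under two assumptions. The
first, which they call superlinearity, is a linear lower bound for
$|\partial\LL/\partial\ddot x|$. The second, modelled on Cesari \cite{Ces},
is that the partial derivatives of $\LL$ are dominated near the minimizer by
a function $G\in L^2$. Higher orders are treated in \cite{ST2}. Their aim is
a regularity condition that has no counterpart for first-order problems.

We determine how far the integrability of $G$ can be lowered. Let $G_j$ be a
majorant of $\partial\LL/\partial x^j$, in the sense made precise in
Section~\ref{sec:hyp}. Under coercivity and superlinearity, the condition
$G_j\in L^1$ for all $j<m$ is sufficient; this is essentially contained in
\cite{CV}. We show that for no $j$ can it be replaced by a weaker
rearrangement invariant condition.

The answer changes if $\partial\LL/\partial x^m$ is also Lipschitz in $x^m$.
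The lower the derivative, the less is then required of its majorant: it is
enough that
\begin{equation}
\label{eq:main}
\int_0^1\left(s^k\,G_{m-k}^*(s)\right)^{\frac1{2k-1}}\frac{ds}{s}<\infty,
\qquad k=1,\ldots,m,
\end{equation}
where $G^*$ is the nonincreasing rearrangement of $G$
(Theorem~\ref{thm:reg}). For $k=1$ this is integrability, and for $k\ge2$ it
is much weaker. Each of the conditions \eqref{eq:main} is optimal: whenever
a nonincreasing function $g$ violates it, there is a singular minimizer with
$G_{m-k}^*\le g$ and with all the other majorants equal to zero. The
Lagrangian is smooth and, together with its first two derivatives in $x^m$,
uniformly close to $\frac12|x^m|^2$ (Theorem~\ref{thm:ex}).

For second-order problems in this class, then, the exponent $2$ of \cite{ST}
can be lowered to $1$ for $\partial\LL/\partial\dot x$, and to any $q>1/2$,
but not to $1/2$, for $\partial\LL/\partial x$. Both limits are already met
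by autonomous problems with $n=2$ (Theorem~\ref{thm:aut}). We know of no
earlier regularity theorem for \eqref{Pm} under $L^q$ conditions, with
$q<1$, on otherwise arbitrary majorants.

Condition \eqref{eq:main} cannot be obtained from the Euler-Lagrange
equation on the regular set (Remark~\ref{rem:extremal}). We use variations
of finite size instead, as Giaquinta and Giusti \cite{GG} did for
non-differentiable functionals. Summing comparison errors over dyadic scales
to reach a Lorentz condition is a method of nonlinear potential theory; see
\cite{KM} and, for non-differentiable multiple integrals, \cite{DM}. Our
examples follow the practice of building the Lagrangian around a prescribed
function \cite{Dav,GP}, and one of them uses a smoothed corner as in
\cite{CKOPW}. The index $1/(2k-1)$ arises because the force
$\partial\LL/\partial x^{m-k}$ can be concentrated on very short intervals,
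up to a limit imposed by minimality.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Outline of the paper and hypotheses}
\label{sec:hyp}

Section~\ref{sec:nec} gives a necessary condition that makes sense for
non-integrable majorants. Section~\ref{sec:reg} deduces the regularity
theorem from it. The counterexamples are in Section~\ref{sec:ex}, and their
autonomous versions in Section~\ref{sec:aut}.

We write $z=(x^0,\ldots,x^{m-1})$ and $w=x^m$. Along a minimizer $x$ we put
\[
z(t)=(x(t),\ldots,x^{(m-1)}(t)),\qquad w(t)=x^{(m)}(t),\qquad
p(t)=\LL_w(t,z(t),w(t)).
\]
The following hypotheses will be used. In (H2) and (H3), $(t,z)$ ranges over
an arbitrary compact set, on which the constant $A$ may depend.
\begin{description}
\item[(H1)] (Coercivity.) $\LL(t,z,w)\ge\Theta(|w|)$, where $\Theta$ is
bounded below and $\Theta(r)/r\to\infty$ as $r\to\infty$.
\item[(H2)] (Superlinearity.) $|w|\le A\left(1+|\LL_w(t,z,w)|\right)$ for
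all $w$.
\item[(H3)] $|\LL_w(t,z,w)-\LL_w(t,z,w')|\le A|w-w'|$ for all $w,w'$.
\item[(S)] There are $\delta>0$ and measurable functions
$G_0,\ldots,G_{m-1}\ge0$, called \emph{majorants along $x$}, such that for
almost every $t$, all $i\le n$ and all $j<m$,
\[
\left|\frac{\partial\LL}{\partial x_i^j}(t,y^0,\ldots,y^m)\right|\le G_j(t)
\]
whenever $y^l-x^{(l)}(t)\in[-\delta,\delta]\,e_i$ for $l=0,\ldots,m$. Here
$e_1,\ldots,e_n$ is the standard basis of $\R^n$.
\item[(S$'$)] The same as (S), with both the bound $G_j(t)$ and the
displacement allowed for $y^m$ multiplied by $1+|w(t)|$.
\end{description}

\begin{remark}
In \cite{ST} superlinearity is written as $c_1|w|+c_2\le|\LL_w|$ with
$c_1,c_2>0$. No coercive Lagrangian satisfies this, since $\LL(t,z,\cdot)$
has a critical point. Hypothesis (H2) allows $c_2$ to be negative.
Condition (S) is, like $(S_i)$ in \cite{ST}, a condition on one component
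at a time. It displaces $x_i$ and its derivatives together, as a variation
of $x_i$ does, whereas $(S_i)$ displaces them separately. It asks for no
majorant of $\LL_w$. In all our examples $\LL_w$ has a majorant in $L^2$.
\end{remark}

Let $G^*(s)=\inf\{y\ge0:|\{G>y\}|\le s\}$. The Lorentz space $L^{q,\sigma}$
consists of the functions with
$\int_0^1(s^{1/q}G^*(s))^\sigma\,ds/s<\infty$. For a nonincreasing
$g:(0,1)\to[0,\infty)$ we set
\[
N_k(g)=\int_0^1\left(s^kg(s)\right)^{\frac1{2k-1}}\frac{ds}s,
\]
so that $N_k(G^*)<\infty$ means $G\in L^{1/k,1/(2k-1)}$. For $k=1$ this
space is $L^1$. For $k\ge2$ it contains every $L^q$ with $q>1/k$ and is
strictly smaller than $L^{1/k}$. By the monotonicity of $g$,
\begin{equation}
\label{eq:gamma}
N_k(g)<\infty\iff\sum_{l\ge1}\gamma_l<\infty,\qquad\text{where }
\gamma_l=\left(2^{-lk}g(2^{-l})\right)^{\frac1{2k-1}}.
\end{equation}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

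\section{A generalized Euler-Lagrange condition}
\label{sec:nec}

\subsection{The regular set}

We need a form of the partial regularity theorem of \cite{CV} without
convexity. We prove it by truncation; for a direct approach when $m=1$, see
\cite{Fer12}.

\begin{lemma}
\label{lem:partial}
Assume (H1) and let $x$ be a minimizer of \eqref{Pm}. For every $M\ge1$
there are $N,r_0>0$ such that $|w|\le N$ a.e.\ on every interval
$I\subset[a,b]$ with $|I|\le r_0$ and $\int_I|w|\le M|I|$.
\end{lemma}

\begin{proof}
Let $r=|I|\le1$ and $N>2M$, and put
\[
E=\{t\in I:|w|\le2M\},\qquad Z=\{t\in I:|w|>N\},\qquad \mu=\int_Z|w|.
\]
Then $|E|\ge r/2$ and $|Z|\le\mu\le Mr$. By the Remez inequality,
$\int_E\pi^2\ge c_m r\max_I\pi^2$ for all polynomials $\pi$ of degree less
than $m$. Hence there is an $\R^n$-valued polynomial $q$ of degree less than
$m$ such that $\int_Eq\pi=\int_Zw\pi$ for all these $\pi$. From
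$\int_E|q|^2=\int_Zw\cdot q$ we get $\max_I|q|\le C\mu/r\le CM$.

Set $\tilde w=w-w1_Z+q1_E$. The moments of $\tilde w-w$ of order less than
$m$ vanish, so $\tilde w=\tilde x^{(m)}$ for an admissible $\tilde x$ equal
to $x$ outside $I$. Moreover $|\tilde z-z|\le C\mu\le CM$. On $Z$ the
integrand increases by at most $C_M-\Theta(|w|)$, where $C_M$ denotes
constants independent of $N$ and $I$. On $I\setminus Z$, replacing $z$ by
$\tilde z$ increases it by at most $C_N\mu$, with $C_N$ independent of $I$.
Replacing then $w$ by $\tilde w$ increases it by at most $C_M|q|1_E$.
Therefore
\[
0\le J[\tilde x]-J[x]\le
\Big(C_M+C_Nr-\inf_{s>N}\frac{\Theta(s)}s\Big)\mu .
\]
If we choose first $N$ large and then $r_0$ small, the bracket is negative
for $r\le r_0$. Thus $\mu=0$.
\end{proof}

\begin{corollary}
\label{cor:component}
Assume (H1) and (H2), and let $x\notin W_m^\infty$ be a minimizer of
\eqref{Pm}. Then there is an interval $(\alpha,\alpha')\subset[a,b]$ on
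which $p$ has a continuous, unbounded representative and
\begin{equation}
\label{eq:EL}
p(t)+\sum_{k=1}^m(-1)^k\int_{t_*}^t\frac{(t-s)^{k-1}}{(k-1)!}\,
\frac{\partial\LL}{\partial x^{m-k}}(s,z(s),w(s))\,ds
\end{equation}
is a polynomial. Here $t_*$ is any point of $(\alpha,\alpha')$.
\end{corollary}

\begin{proof}
Let $\Omega$ be the relatively open set of points of $[a,b]$ near which $w$
is essentially bounded. By Lemma~\ref{lem:partial} it contains the Lebesgue
points of $w$. Take a component of $\Omega$, with endpoints
$\alpha<\alpha'$. Variations with compact support in $(\alpha,\alpha')$ can
be differentiated under the integral sign. This shows that \eqref{eq:EL} is
a.e.\ equal to a polynomial, so $p$ has a continuous representative.

Suppose that $p$ is bounded on $(\alpha,\alpha')$. By (H2), $|w|\le M$ there
for some $M$. Lemma~\ref{lem:partial}, with $M+1$ in place of $M$, applies
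to $[\alpha'-r,\alpha'+r']\cap[a,b]$ when $r$ is small and $r'>0$ is small
depending on $r$. Hence $\alpha'\in\Omega$, and likewise $\alpha\in\Omega$.
The component is then open and closed in $[a,b]$, so it equals $[a,b]$. This
contradicts $x\notin W_m^\infty$.
\end{proof}

\subsection{Variations of finite size}

Fix $\kappa\in C_c^\infty(0,1)$ with $\int\kappa=1$ and
$\int s^l\kappa(s)\,ds=0$ for $1\le l<m$, and consider the averages
\[
p_T(t_0)=\int_0^1p(t_0-Ts)\kappa(s)\,ds .
\]

\begin{proposition}
\label{prop:EL}
Assume (H1)--(H3), and let $x$ be a minimizer of \eqref{Pm} satisfying (S)
or (S$'$). There are $C>0$ and $c_0\in(0,1]$ with the following property. If
$P\ge1$, $0<T\le c_0/P$, and $|p|\le P$ a.e.\ on
$[t_0-T,t_0]\subset[a,b]$, then for every $\eta\in(0,1]$
\begin{equation}
\label{eq:finite}
\frac{|p_{T/2}(t_0)-p_T(t_0)|}{P}\le C\eta+\frac CT\sum_{k=1}^m
\int_{t_0-T}^{t_0}\min\Big\{G_{m-k}(t)(t_0-t)^k,\frac1\eta\Big\}dt .
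\end{equation}
\end{proposition}

\begin{proof}
The moments of $\psi(s)=2\kappa(2s)-\kappa(s)$ of order less than $m$
vanish. So there is a smooth scalar function $\varphi$, supported in
$[t_0-T,t_0]$, with
\[
\varphi^{(m)}(t)=\pm\eta P\,\psi\Big(\frac{t_0-t}T\Big),\qquad
|\varphi^{(m-k)}(t)|\le\|\psi\|_\infty\,\eta P\,|t_0-t|^k .
\]
If $c_0$ is small, then $|\varphi^{(j)}|\le\delta$ for all $j<m$. We compare
$x$ with $x+\varphi e_i$.

Fix $t\in[t_0-T,t_0]$ outside a null set. Let $\tilde z$ be the value of $z$
for the competitor, and put
\[
D(h)=\LL(t,\tilde z,w+he_i)-\LL(t,z,w+he_i),\qquad
d=\sum_{j<m}G_j(t)|\varphi^{(j)}(t)| .
\]
Let $\rho=1$ in case (S) and $\rho=1+|w(t)|$ in case (S$'$). Then
$|D(h)|\le\rho d$ for $|h|\le\delta\rho$. By the mean value theorem,
$|D'|\le d/\delta$ at some point of $[-\delta\rho,\delta\rho]$. Since $D'$
is $2A$-Lipschitz, we obtain
\[
|D(h)|\le\rho d+|h|d/\delta+4Ah^2\qquad\text{for all }h .
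\]
Now take $h=\varphi^{(m)}(t)$. By (H2), $\rho+|w|+|h|\le CP$. Since (H3)
gives $|\LL|\le C(1+|w|)^2$, we also have $|D(h)|\le CP^2$. Using (H3) once
more,
\[
\LL(t,\tilde z,w+he_i)-\LL(t,z,w)\le p_i(t)h+Ch^2+C\min\{Pd,P^2\}.
\]
The integral of the left-hand side is nonnegative, and
$\int p_i\varphi^{(m)}$ is the $i$th component of
$\pm\eta PT\,(p_{T/2}(t_0)-p_T(t_0))$. Divide by $\eta P^2T$, and use both
signs and all $i$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Regularity result}
\label{sec:reg}

Part (i) of the next theorem is essentially known \cite{CV} and is included
for comparison.

\begin{theorem}
\label{thm:reg}
Assume (H1) and (H2), and let $x$ be a minimizer of \eqref{Pm}. Then
$x\in W_m^\infty$ in each of the following cases:
\begin{enumerate}
\item[(i)] (S) holds with $G_0,\ldots,G_{m-1}\in L^1$;
\item[(ii)] (H3) holds, and (S) or (S$'$) holds with
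$G_{m-k}\in L^{1/k,\,1/(2k-1)}$ for $k=1,\ldots,m$.
\end{enumerate}
\end{theorem}

Before the proof we give a consequence whose hypotheses do not involve the
minimizer.

\begin{corollary}
\label{cor:growth}
Let $\LL$ be convex in $w$, satisfy (H3), and satisfy $\LL\ge c|w|^2-C$ with
$c>0$. Suppose that, locally uniformly in $(t,z)$,
\[
\left|\frac{\partial\LL}{\partial x^{m-k}}\right|\le C(1+|w|)^{q_k},
\qquad q_1=3,\quad 1<q_k<2k+1\ \text{ for }2\le k\le m .
\]
Then all minimizers of \eqref{Pm} belong to $W_m^\infty$, and there is no
Lavrentiev gap between $W_m^1$ and $W_m^\infty$.
\end{corollary}

\begin{proof}
Minimizers exist by Tonelli's theorem and belong to $W_m^2$. Convexity gives
$|w||\LL_w(t,z,w)|\ge\LL(t,z,w)-\LL(t,z,0)$, and hence (H2). Condition
(S$'$) holds with $G_{m-k}=C(1+|w(t)|)^{q_k-1}\in L^{2/(q_k-1)}$. This
exponent equals $1$ for $k=1$ and exceeds $1/k$ for $k\ge2$.
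\end{proof}

\begin{remark}
For Lagrangians of quadratic growth, the condition of \cite{SarT} allows
exponents below $3$ in each variable. Under (H3), Corollary~\ref{cor:growth}
allows any exponent below $5$ for $\partial\LL/\partial x$ in a second-order
problem.
\end{remark}

The proof of Theorem~\ref{thm:reg} rests on the following choice of the
amplitude $\eta$ at each scale.

\begin{lemma}
\label{lem:sum}
Let $k\ge2$, let $g$ be nonincreasing with $N_k(g)<\infty$, and let
$T_\nu=2^{-\nu}$. There are $\eta_\nu\in(0,1]$ such that
\[
\sum_{\nu\ge1}\left(\eta_\nu+\frac1{T_\nu}\int_0^{T_\nu}
\min\Big\{T_\nu^k\,g(s),\frac1{\eta_\nu}\Big\}ds\right)<\infty .
\]
\end{lemma}

\begin{proof}
Let $\gamma_l$ be as in \eqref{eq:gamma}. Let $d=d(\nu)$ be the least
integer in $[1,\nu]$ with $\gamma_{\nu+d}\ge2^{-d/2}$, or $d=\nu$ if there
is none. Put $\eta_\nu=2^{-d/2}$. Grouping the terms according to $l=\nu+d$,
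\[
\sum_\nu\eta_\nu\le\sum_\nu2^{-\nu/2}
+\sum_l\ \sum_{d:\,2^{-d/2}\le\gamma_l}2^{-d/2}\le3+4\sum_l\gamma_l .
\]
In the $\nu$th integral term, the range $s\le2^{-\nu-d+1}$ contributes at
most $2^{-d+1}/\eta_\nu=2\eta_\nu$. For $1\le r<d$, the range
$2^{-\nu-r}\le s\le2^{-\nu-r+1}$ contributes at most
\[
2^{-r}\,2^{-\nu k}g(2^{-\nu-r})=2^{r(k-1)}\gamma_{\nu+r}^{2k-1},
\]
and $2^r\gamma_{\nu+r}^2<1$ by the choice of $d$. The sum of the latter
contributions over all $\nu$ and $r$ is therefore at most
\[
\sum_{l:\,\gamma_l>0}\gamma_l^{2k-1}
\sum_{r:\,2^r<\gamma_l^{-2}}2^{r(k-1)}\le2\sum_l\gamma_l . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
Suppose that $x\notin W_m^\infty$, and take $(\alpha,\alpha')$ and $t_*$
from Corollary~\ref{cor:component}. In case (i) the integrals in
\eqref{eq:EL} are bounded. So $p$ is bounded, which is a contradiction.

In case (ii) we may assume, reversing time if necessary, that $p$ is
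unbounded on $[t_*,\alpha')$. Then there is a sequence of points
$t_0\to\alpha'$ along which
\[
P:=|p(t_0)|=\max_{[t_*,t_0]}|p|\to\infty .
\]
Let $T_\nu=2^{-\nu}$, and let $\nu_0$ be the least index with
$T_{\nu_0}\le c_0/P$. For large $P$, Proposition~\ref{prop:EL} applies with
$T=T_\nu$ for all $\nu\ge\nu_0$.

For $k\ge2$ let $\eta_{\nu,k}$ be the sequence given by Lemma~\ref{lem:sum}
for $g=G_{m-k}^*$, and let $\eta_{\nu,1}=2^{-\nu}$. These sequences do not
depend on $t_0$. Use \eqref{eq:finite} with $\eta=\max_k\eta_{\nu,k}$, and
sum over $\nu\ge\nu_0$. The terms $C\eta$ and, after rearrangement, the
terms with $k\ge2$ are bounded by tails of fixed convergent series. For
$k=1$ we have
\[
\sum_{\nu\ge\nu_0}\frac1{T_\nu}\int_{t_0-T_\nu}^{t_0}G_{m-1}(t)(t_0-t)\,dt
\le2\int_{t_0-T_{\nu_0}}^{t_0}G_{m-1}(t)\,dt .
\]
All these bounds tend to zero as $P\to\infty$. Since $p$ is continuous at
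$t_0$, we have $p_{T_\nu}(t_0)\to p(t_0)$, and so
$|p(t_0)-p_{T_{\nu_0}}(t_0)|=o(P)$. On the other hand, $|p|\le C(1+|w|)$ by
(H3), and $T_{\nu_0}>c_0/(2P)$. Hence
\[
|p_{T_{\nu_0}}(t_0)|\le CP\int_{t_0-T_{\nu_0}}^{t_0}(1+|w|)\,dt=o(P).
\]
This contradicts $|p(t_0)|=P$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Optimality of the conditions}
\label{sec:ex}

We now show that neither part of Theorem~\ref{thm:reg} holds under a weaker
condition on the rearrangement of any one majorant.

\begin{theorem}
\label{thm:ex}
Let $n=1$, $[a,b]=[0,1]$, $1\le k\le m$ and $0<\varepsilon<1$. Let
$g:(0,1)\to[0,\infty)$ be nonincreasing, and suppose that
\[
\text{(i)}\ \ \int_0^1g=\infty\qquad\text{or}\qquad
\text{(ii)}\ \ N_k(g)=\infty .
\]
Then there are boundary conditions and a Lagrangian
$\LL(t,u,w)\in C^\infty(\R^3)$, where $u=x^{m-k}$ and $w=x^m$, with the
following properties.
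\begin{enumerate}
\item[(a)] Problem \eqref{Pm} has a unique minimizer $x$. It belongs to
$W_m^2$, and $x^{(m)}(t)\to\infty$ as $t\to0$.
\item[(b)] The function $G(t)=\sup_{u,w}|\LL_u(t,u,w)|$ satisfies
$G^*\le g$.
\item[(c)] In case (i), $\LL\ge\frac12w^2-\varepsilon$, $|\LL_w-w|\le3$ and
$\LL_{ww}\ge1-\varepsilon$; thus (H1) and (H2) hold. In case (ii),
$\LL=\frac12w^2+Q$ with $|Q|+|Q_w|+|Q_{ww}|\le\varepsilon$; thus
(H1)--(H3) hold.
\end{enumerate}
\end{theorem}

\begin{example}
Let $m=2$ and $\theta>0$. Under (H1)--(H3) and $G_1\in L^1$, the bound
\[
G_0^*(s)\le s^{-2}\left(\theta+\log(1/s)\right)^{-\theta}
\]
guarantees regularity if and only if $\theta>3$. For $2<\theta\le3$ the
right-hand side belongs to $L^{1/2}$, so $G_0\in L^{1/2}$ is not sufficient.
\end{example}

It is enough to prove Theorem~\ref{thm:ex} for $m=k$. Indeed, if $\bar u$ is
the unique minimizer of the problem of order $k$, then any $(m-k)$-fold
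primitive of $\bar u$ is the unique minimizer of the problem of order $m$
for its own boundary values.

\subsection{The common construction}
\label{sec:common}

Let $\Phi$ be the convolution of the indicator function of $(-\infty,3/4)$
with $k-1$ copies of the uniform probability density on
$[-\frac1{8k},\frac1{8k}]$. The distribution $\Phi^{(k)}$ is a combination
of $k$ Dirac masses in $(5/8,7/8)$, with spacing $\frac1{4k}$ and total
variation $C_0=(8k)^{k-1}$.

The construction depends on the following data, indexed by $\nu\ge1$:
\begin{itemize}
\item scales $T_\nu>0$ with $T_1\le1/2$ and $T_{\nu+1}\le T_\nu/2$;
\item increments $\eta_\nu\in(0,1]$ with $\sum\eta_\nu=\infty$;
\item smooth probability densities $\omega_\nu$ supported in
$[0,T_\nu/(8k)]$;
\item thresholds $\lambda_\nu>0$.
\end{itemize}
Define
\[
w_\nu=\eta_\nu\,\Phi(\cdot/T_\nu)*\omega_\nu,\qquad
f_\nu=(-1)^kw_\nu^{(k)},\qquad
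\bar w=1+\sum_\nu w_\nu,\qquad P_\nu=1+\sum_{\nu'<\nu}\eta_{\nu'} .
\]
The function $w_\nu$ decreases from $\eta_\nu$ to $0$ inside
$(T_\nu/2,T_\nu)$. The function $f_\nu$ is supported in that interval. It is
a combination of $k$ disjointly supported translates of $\omega_\nu$, and
the absolute values of the coefficients add up to
\begin{equation}
\label{eq:mass}
\|f_\nu\|_1=C_0\eta_\nu T_\nu^{1-k}.
\end{equation}
The function $\bar w$ is smooth for $t>0$, is $O(\log(2/t))$ on $(0,1]$, and
satisfies $\bar w\ge P_\nu$ on $(0,T_\nu]$. Thus $\bar w\in L^2(0,1)$ and
$\bar w(t)\to\infty$ as $t\to0$. Let $\bar u$ solve $\bar u^{(k)}=\bar w$
with zero initial values at $t=0$. We impose the boundary values of
$\bar u$.

Fix smooth functions $\chi,\beta:\R\to[0,1]$ such that $\chi=1$ on $[-1,1]$,
$\chi=0$ outside $(-2,2)$, $\beta=0$ on $(-\infty,1/4]$, and $\beta=1$ on
$[1/2,\infty)$. Put $\tau(s)=s\chi(s)$ and
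$\ell_\nu=\lambda_\nu T_\nu^{k-1}$, and define
\begin{gather*}
V_\nu(t,u)=-f_\nu(t)\,\ell_\nu\,
\tau\Big(\frac{u-\bar u(t)}{\ell_\nu}\Big),\\
\LL^0(t,u,w)=\tfrac12w^2+Q,\qquad Q=\sum_\nu V_\nu(t,u)\,\beta(w/P_\nu).
\end{gather*}
Since $P_\nu\to\infty$, the sum is locally finite, and $\LL^0$ is smooth. At
most one term is nonzero for each $t$. The data will be chosen so that
\begin{equation}
\label{eq:B}
|V_\nu|\le B\quad\text{for all }\nu,
\end{equation}
where $B\le1/16$ is so small that $|Q|+|Q_w|+|Q_{ww}|\le\varepsilon$.
Moreover,
\begin{equation}
\label{eq:G}
\sup_{u,w}|\LL^0_u(t,u,w)|\le\|\tau'\|_\infty\sum_\nu|f_\nu(t)| .
\end{equation}

\begin{lemma}
\label{lem:energy}
Assume \eqref{eq:B}, and let $J^0$ be the functional with Lagrangian
$\LL^0$. Let $u\in W_k^2$ be admissible, and put $h=u^{(k)}-\bar w$ and
$H_\nu=\int_0^{T_\nu}|h|$. Then
\begin{gather}
J^0[u]-J^0[\bar u]\ge\frac14\int_0^1h^2
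-C_0\sum_{\nu:\,H_\nu>\lambda_\nu}\eta_\nu H_\nu,\label{eq:energy}\\
\sum_\nu\frac{H_\nu^2}{T_\nu}\le8\int_0^1h^2.\label{eq:Hardy}
\end{gather}
\end{lemma}

\begin{proof}
Let $\xi=u-\bar u$. The boundary conditions give $\int h=0$ and, by
integration by parts, $\int w_\nu h=\int f_\nu\xi$. If $t\le T_\nu$ and
$\beta(u^{(k)}(t)/P_\nu)\ne1$, then $|h(t)|\ge1/2$. So replacing $\beta$ by
$1$ changes the integrand by at most $4Bh^2\le h^2/4$. Since $Q$ vanishes
along $\bar u$, we get
\[
J^0[u]-J^0[\bar u]\ge\frac14\int h^2
+\sum_\nu\int f_\nu\left[\xi-\ell_\nu\tau(\xi/\ell_\nu)\right]dt .
\]
On $[0,T_\nu]$ we have $|\xi|\le T_\nu^{k-1}H_\nu$. The bracket therefore
vanishes there if $H_\nu\le\lambda_\nu$, and its absolute value is always at
most $|\xi|$. Together with \eqref{eq:mass}, this proves \eqref{eq:energy}.

The intervals $(T_\nu,2T_\nu)$ are disjoint, and the integral of
$(t^{-1}\int_0^t|h|)^2$ over the $\nu$th one is at least $H_\nu^2/(2T_\nu)$.
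So \eqref{eq:Hardy} follows from Hardy's inequality.
\end{proof}

In all the examples, functions outside $W_k^2$ have infinite cost and need
not be considered.

\subsection{Proof of Theorem~\ref{thm:ex} in case (ii)}

Let $\gamma_l$ be as in \eqref{eq:gamma}, so that $\sum\gamma_l=\infty$. For
each $l$ with $\gamma_l>0$, let $d_l$ be the least integer $d\ge0$ with
$2^{-d/2}\le\gamma_l$. Then $2^{-d_l/2}\ge\min\{1,\gamma_l/2\}$, and
$\sum2^{-d_l/2}$ diverges. It still diverges after we discard the indices
with $d_l\ge l$. Among the indices with a given value of $l-d_l$, we keep
only the one with the least $d_l$. This retains at least a quarter of their
contribution, because their $d_l$ are distinct.

Enumerate the remaining indices $l=l(\nu)$ in increasing order of $l-d_l$.
With a small $c\in(0,1]$, put
\[
T_\nu=2^{d_l-l},\qquad\eta_\nu=c\,2^{-d_l/2},\qquad
s_\nu=\frac{2^{-l}}{8k},\qquad\lambda_\nu=64\,C_0\eta_\nu T_\nu .
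\]
Then $\sum\eta_\nu=\infty$. Take $\omega_\nu\le2/s_\nu$ with support in
$[0,s_\nu]$, and let $\LL=\LL^0$. With constants $C$ depending only on $k$,
\begin{gather*}
|f_\nu|\le C\eta_\nu T_\nu^{1-k}2^l
=Cc\,2^{lk}\,2^{-d_l(2k-1)/2}\le Cc\,g(2^{-l}),\\
|V_\nu|\le2\ell_\nu\|f_\nu\|_\infty\le C\eta_\nu^2T_\nu2^l=Cc^2 .
\end{gather*}
For small $c$ we obtain \eqref{eq:B}, and hence (c). By \eqref{eq:G} we also
obtain $G\le g(2^{-l})$ on the support of $f_\nu$. That support has measure
at most $2^{-l-1}$, while $g\ge g(2^{-l})$ on $(2^{-l-1},2^{-l}]$. The
indices $l(\nu)$ are distinct, so $|\{G>y\}|\le|\{g>y\}|$ for all $y\ge0$.
This proves (b).

If $H_\nu>\lambda_\nu$, then $C_0\eta_\nu H_\nu\le H_\nu^2/(64T_\nu)$.
Lemma~\ref{lem:energy} gives $J[u]-J[\bar u]\ge\frac18\int h^2$, which
proves (a). \qed

\subsection{Proof of Theorem~\ref{thm:ex} in case (i)}

Take $\eta_\nu=1/(32C_0)$ for all $\nu$, and $T_1=1/2$. The other data are
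chosen recursively. Suppose that $T_\nu$ is given. Since $g$ is monotone and
not integrable at $0$, there is a smooth probability density $\omega_\nu$
with compact support in $(0,T_\nu/(8k))$, disjoint from the earlier
supports, such that
\[
\|\tau'\|_\infty C_0T_\nu^{1-k}\,\omega_\nu(t)\le g(kt).
\]
Choose $\lambda_\nu$ so small that \eqref{eq:B} holds, and then put
$T_{\nu+1}=\min\{T_\nu/2,\,2^{-\nu}\lambda_\nu\}$.

We now stiffen the Lagrangian near $w=\bar w(t)$. Let $\Gamma$ be a smooth,
even, convex function with $\Gamma(s)=|s|$ for $|s|\ge1$. Let
$e:(0,\infty)\to(0,1]$ be smooth, with $e\le\lambda_\nu/4$ on
$[T_{\nu+1},T_\nu]$. Put $\LL=\LL^0+\mathcal K$, where $\mathcal K=0$ for
$t\le0$ and
\[
\mathcal K(t,w)=w-\bar w(t)+e(t)\,\Gamma\Big(\frac{w-\bar w(t)}{e(t)}\Big)
\qquad\text{for }t>0 .
\]
This function vanishes for $w\le\bar w(t)-1$, so it is smooth also at $t=0$.
It is nonnegative and convex in $w$, and $0\le\mathcal K_w\le2$. This gives
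(c). It does not depend on $u$, so \eqref{eq:G} yields
\[
|\{G>y\}|\le k\sum_\nu|\{t\in\operatorname{supp}\omega_\nu:g(kt)>y\}|
\le|\{g>y\}|,
\]
which gives (b).

To prove (a), note that
$\mathcal K(t,\bar w+h)-\mathcal K(t,\bar w)\ge h+(|h|-e)_+$. By
\eqref{eq:energy},
\begin{equation}
\label{eq:stiff}
J[u]-J[\bar u]\ge\frac14\int h^2+\int(|h|-e)_+
-\frac1{32}\sum_{\nu:\,H_\nu>\lambda_\nu}H_\nu .
\end{equation}
Let $H_\nu>\lambda_\nu$. If $H_{\nu+1}\ge H_\nu/2$, the Cauchy--Schwarz
inequality gives
\[
H_\nu\le\frac{4H_{\nu+1}^2}{\lambda_\nu}
\le\frac{4T_{\nu+1}}{\lambda_\nu}\int h^2\le2^{2-\nu}\int h^2 .
\]
Otherwise
\[
\int_{T_{\nu+1}}^{T_\nu}(|h|-e)_+\ge\frac{H_\nu}2-\frac{\lambda_\nu}4
\ge\frac{H_\nu}4 .
\]
The sum in \eqref{eq:stiff} is thus at most $4\int h^2+4\int(|h|-e)_+$.
Hence $J[u]-J[\bar u]\ge\frac18\int h^2$. \qed

\begin{remark}
\label{rem:extremal}
With the data of case (i), the Lagrangian $\LL^0$ satisfies (H1)--(H3) and
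(b), and $\bar u$ solves its Euler-Lagrange equation on $(0,1]$. Taking
$g(s)=1/s$ and $k\ge2$, we see that Theorem~\ref{thm:reg}(ii) is false for
such extremals. Minimality is essential.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Optimality for autonomous second-order problems}
\label{sec:aut}

The regularity theorem of \cite{ST} concerns autonomous problems with $m=2$.
For $n=2$, autonomy does not improve the indices in
Theorem~\ref{thm:reg}(ii).

\begin{theorem}
\label{thm:aut}
Let $m=n=2$, $[a,b]=[0,1]$ and $0<\varepsilon<1$. For each of the following
two properties there are boundary conditions and a smooth autonomous
Lagrangian $\LL=\frac12|w|^2+Q$, with $|Q|+|Q_w|+|Q_{ww}|\le\varepsilon$,
whose unique minimizer belongs to $W_2^2\setminus W_2^\infty$ and satisfies
(S) with majorants having that property:
\begin{enumerate}
\item[(1)] $G_0,G_1\in L^{1,\sigma}$ for every $\sigma>1$; in particular
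$G_0,G_1\in L^q$ for every $q<1$.
\item[(2)] $G_1=0$, and $G_0\in L^{1/2,\sigma}$ for every $\sigma>1/3$; in
particular $G_0\in L^{1/2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k=1$ in case (1) and $k=2$ in case (2). The first component of $x$ will
serve as a clock.

\emph{Step 1: the Lagrangian.} We use the construction of
Section~\ref{sec:common}, with indices $\nu\ge\nu_0$ and
\[
T_\nu=2^{-\nu},\qquad\eta_\nu=\frac c\nu,\qquad
s_\nu=\frac{T_\nu}{16\,\nu^{2(k-1)}},\qquad\lambda_\nu=K\eta_\nu T_\nu .
\]
The density $\omega_\nu$ is a fixed smooth density on $[0,1]$ rescaled to
$[0,s_\nu]$. The constants $K$ and $\nu_0$ are chosen large first, and then
$c\le1/4$ is chosen small, with $Kc<1/32$. Below, $C$ is independent of $K$,
$\nu_0$ and $c$. We have $P_\nu\le1+\log\nu$ and
\[
|f_\nu|\le\frac{C\eta_\nu T_\nu^{1-k}}{s_\nu},\qquad
|f_\nu'|\le\frac{C\eta_\nu T_\nu^{1-k}}{s_\nu^2}\le C\nu^4T_\nu^{-k-1},
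\qquad|V_\nu|\le CKc^2 .
\]
Also,
\begin{equation}
\label{eq:ubar}
|\bar u'|\le CP_\nu T_\nu^{k-1},\qquad|\bar u''|\le CP_\nu T_\nu^{k-2}
\qquad\text{on }[T_\nu/8,4T_\nu].
\end{equation}
To cancel the force that $V_\nu$ exerts on the clock, put
\[
a_\nu(t)=\chi(t/T_\nu)\int_t^\infty(s-t)f_\nu(s)\bar u'(s)\,ds,
\qquad t\in\R .
\]
This smooth function vanishes for $t\ge T_\nu$, satisfies
$a_\nu''=f_\nu\bar u'$ for $t\ge0$, and obeys
$|a_\nu|\le C\eta_\nu P_\nu T_\nu$ and $|a_\nu'|\le C\eta_\nu P_\nu$.

Let $u$ stand for $\dot x_2$ if $k=1$ and for $x_2$ if $k=2$. Define
\[
Q=\sum_\nu\left[V_\nu(x_1,u)-a_\nu(x_1)\,\tau(\ddot x_1)\right]
\beta(\ddot x_2/P_\nu).
\]
The sum is locally finite, so $Q$ is smooth. Since
$\sum_\nu(|V_\nu|+|a_\nu|)\le Cc$ pointwise, the required bounds on $Q$ hold
for small $c$. Let $\bar x_1(t)=t$, let $\bar x_2^{(2-k)}=\bar u$, and impose
the boundary values of $\bar x$. Then $\bar x''=(0,\bar w)$, and $Q$
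vanishes along $\bar x$.

\emph{Step 2: minimality.} Let $x$ be admissible with $J[x]\le J[\bar x]$.
Put
\[
h=x''-\bar x''\in L^2,\qquad\zeta(t)=x_1(t)-t,\qquad
\xi=x_2^{(2-k)}-\bar u .
\]
We have $0\ge\frac12\|h\|_2^2-\|\bar w-1\|_2\|h\|_2-\sup|Q|$. For small $c$
this gives $\|h\|_2\le1/4$, and hence $|\zeta(t)|\le t/4$. Along $x$, the
$\nu$th term of $Q$ therefore vanishes for $t\ge2T_\nu$, and
$f_\nu(t+\zeta)$ vanishes for $t\notin[T_\nu/4,2T_\nu]$.

On $(0,2T_\nu]$ we have $\bar w\ge P_\nu-1/4$, so
$\beta(\ddot x_2/P_\nu)\ne1$ implies $|h|\ge1/4$ there. Also
$|\tau(s)-s|\le s^2$ for all $s$. Thus, replacing $\beta$ by $1$ and
$\tau(\ddot x_1)$ by $\ddot x_1=\zeta''$ changes the integrand by at most
$Cc|h|^2\le|h|^2/4$. As in Lemma~\ref{lem:energy}, we obtain
\[
J[x]-J[\bar x]\ge\frac14\|h\|_2^2+\sum_\nu R_\nu ,
\]
where, with $\tilde\xi(t)=\xi(t)+\bar u(t)-\bar u(t+\zeta(t))$,
\[
R_\nu=\int\left[f_\nu(t)\xi-f_\nu(t+\zeta)\ell_\nu\tau(\tilde\xi/\ell_\nu)
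-a_\nu(t+\zeta)\zeta''\right]dt .
\]
Since $\int a_\nu\zeta''=\int f_\nu\bar u'\zeta$, we can write
\begin{align*}
R_\nu={}&\int f_\nu(t)\left[\tilde\xi-\ell_\nu\tau(\tilde\xi/\ell_\nu)\right]dt
+\int f_\nu(t)\left[\bar u(t+\zeta)-\bar u(t)-\bar u'(t)\zeta\right]dt\\
&+\int\left[f_\nu(t)-f_\nu(t+\zeta)\right]\ell_\nu\tau(\tilde\xi/\ell_\nu)\,dt
+\int\left[a_\nu(t)-a_\nu(t+\zeta)\right]\zeta''\,dt .
\end{align*}
Let now $H_\nu=\int_0^{2T_\nu}|h|$. Then $|\zeta|\le2T_\nu H_\nu$ on
$[0,2T_\nu]$. By \eqref{eq:ubar}, $|\tilde\xi|\le CT_\nu^{k-1}H_\nu$ on
$[T_\nu/4,2T_\nu]$. The bracket in the first integral is at most
$\tilde\xi^2/\ell_\nu$ in absolute value, and
$|\ell_\nu\tau(\tilde\xi/\ell_\nu)|\le|\tilde\xi|$. By \eqref{eq:mass} and
the bounds of Step~1, the absolute values of the four integrals are at most
\[
\frac{CH_\nu^2}{KT_\nu},\qquad CP_\nu T_\nu H_\nu^2,\qquad
C\nu^4H_\nu^2,\qquad CP_\nu T_\nu H_\nu^2,
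\]
respectively. Inequality \eqref{eq:Hardy}, for the scales $2T_\nu$, gives
\[
\sum_\nu|R_\nu|\le C\Big(\frac1K+\sup_{\nu\ge\nu_0}\nu^42^{-\nu}\Big)
\|h\|_2^2\le\frac18\|h\|_2^2
\]
when $K$ and $\nu_0$ are large. Hence $h=0$, and $\bar x$ is the unique
minimizer.

\emph{Step 3: the majorants.} For $i=2$ in (S), the first component stays at
$x_1=t$. So $|\LL_u|\le C\sum_\nu|f_\nu(t)|$. If $k=1$, this is at most
$Ct^{-1}/\log(2/t)$. If $k=2$, the $\nu$th term is at most $C\nu4^\nu$ and
is supported on a set of measure at most $\nu^{-2}2^{-\nu}$. The
rearrangement of the sum is then at most $Cs^{-2}(\log(2/s))^{-3}$.

For $i=1$, the second component stays at $u=\bar u(t)$ and
$\ddot x_2=\bar w(t)$, and $\LL$ does not depend on $\dot x_1$. The terms
containing $a_\nu$ contribute to $|\partial\LL/\partial x_1|$ at most
\[
C\sum_{\nu:\,P_\nu\le4\bar w(t)}\eta_\nu P_\nu\le C\bar w(t)^2
\le C\left(\log(2/t)\right)^2 .
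\]
The function $V_\nu(\cdot,\bar u(t))$ vanishes identically unless
$|\bar u(t)-\bar u(y)|\le2\ell_\nu<T_\nu^k/16$ for some
$y\in(T_\nu/2,T_\nu)$. Since $\bar u'(s)\ge s^{k-1}$, this forces
$t\in[T_\nu/4,2T_\nu]$. The derivative of that function is bounded by
\[
C\left(\ell_\nu\|f_\nu'\|_\infty+P_\nu T_\nu^{k-1}\|f_\nu\|_\infty\right)
\le\begin{cases}
C\,2^\nu(1+\log\nu)/\nu,&k=1,\\
C\,2^\nu\nu^4,&k=2.
\end{cases}
\]
So $\partial\LL/\partial x_1$ has a majorant that is
$O(t^{-1}(\log(2/t))^{-\theta})$ for every $\theta<1$ if $k=1$, and
$O(t^{-3/2})$ if $k=2$. Properties (1) and (2) follow.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Conclusions}

For coercive Lagrangians satisfying the superlinearity condition (H2),
integrability of the majorants in (S) is the weakest rearrangement invariant
condition that guarantees a bounded highest derivative. If $\LL_w$ is also
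Lipschitz in $w$, the weakest such condition on the majorant of
$\partial\LL/\partial x^{m-k}$ is membership of $L^{1/k,1/(2k-1)}$. The gain
appears only for $k\ge2$, so it is a feature of higher-order problems, of
the kind sought in \cite{ST}.

Our examples are singular at an endpoint, and we do not claim that they have
a Lavrentiev gap. For autonomous problems we have proved the sharpness of
the indices when $m=n=2$. We have not treated scalar autonomous problems,
where a change of the independent variable gives further information
(cf.\ \cite{GV}).

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\end{document}
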